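# Algorithm Hedging Is Optimal for Tuning First-Order Linear Programming Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, in the worst case, the best way to tune the diagonal scaling of a first-order solver for linear programs (LPs) is to try every candidate. Suppose that one of $N$ given scalings, with entries in $[1/\Delta,1]$, reduces the condition number of an equality-constrained LP to $\kappa$. If an algorithm can multiply the constraint matrix by $B$ vectors per round, the deterministic complexity of reaching accuracy $\varepsilon\le1/\Delta$ is

$$\Theta\big(\lceil N/B\rceil\,\kappa\log\Delta+\kappa\log(1/\varepsilon)\big)$$

rounds, once $\kappa$ exceeds a constant and $\Delta$ exceeds a polynomial in $N$ and $\kappa$. Algorithm hedging, which runs the candidates side by side, attains this bound. Hence a batch can give a linear speedup on a single instance over every sequential algorithm, however it adapts its parameters. Up to a factor $O(k\log(kQ))$, the lower bound also holds for a grid of $k$ step-size parameters with $Q$ values each, so the cost of tuning is exponential in the number of parameters. In particular, systems of dimension $d$ that take $O(\log^3d)$ products with the right scaling can take $\Omega(d/\log d)$ without it. The bounds on the number of rounds extend to randomized algorithms if the products carry errors of any fixed order $\varepsilon^p$.

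## 1 Introduction

We study the linear program

$$\begin{array}{ll}\text{minimize}&q^Tx\\ \text{subject to}&Ax=b,\end{array}\tag{LP}$$

with variable $x\in\mathbf R^d$ and data $A\in\mathbf R^{m\times d}$, $b\in\mathbf R^m$, and $q\in\mathbf R^d$. We assume that it has a solution. Its optimality conditions are $Ax=b$ and $A^Ty+q=0$. This is the standard class for lower bounds on first-order LP solvers [2, 3], since every solver for general linear or quadratic programs must handle it.

Let $\kappa(A)$ be the ratio of the largest to the smallest nonzero singular value of $A$. First-order methods need on the order of $\kappa(A)\log(1/\varepsilon)$ products with $A$ and $A^T$ to reach accuracy $\varepsilon$. Solvers therefore replace $A$ by $D_\mathrm{r}AD_\mathrm{c}$, with positive diagonal $D_\mathrm r$ and $D_\mathrm c$. This amounts to giving each variable and each constraint its own step size [17].

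Baicev, Park, McInerney, and Stellato [3] recently proposed *algorithm hedging* as a way around the choice of parameters. They run several variants of a method as the columns of one batch on a graphics processor, and keep the first that converges. Their experiments show speedups of up to about five on a benchmark set. They also raise two questions.

**Is hedging necessary?** Hedging discards the work of all variants but one. An adaptive method could instead pool what the variants learn, combine their iterates, and move toward good parameters. Such methods exist for positive definite systems and for smooth convex minimization [10, 11]. If one existed for LPs, a single column could replace the ensemble.

**How much can a batch help on one instance?** The known lower bound for (LP) is $\Omega(\kappa\log(1/\varepsilon))$ [2, 6, 13, 19]. It concerns one known scaling, and one column attains it. It therefore gives no reason to use a batch.

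We answer both questions for variants that differ in their scaling. Our contributions are the following.

- *Optimality of hedging.* We determine, up to a universal constant, the number of rounds needed with $N$ variants and a batch of size $B$ (Theorem 2.2). When $\log(1/\varepsilon)=\Theta(\log\Delta)$, it is $\Theta(\lceil N/B\rceil\kappa\log(1/\varepsilon))$. The speedup is linear up to $B=N$, and then it stops.
- *Exponential cost of tuning.* For $k$ parameters with $Q$ values each, no algorithm improves on a search of all $Q^k$ settings by more than a factor $O(k\log(kQ))$ (Theorem 2.1). Competing with the best diagonal scaling can cost almost as much as reading the whole matrix (Corollary 2.3).
- *Randomized algorithms.* The bound of Theorem 2.1 also holds for randomized algorithms if the products have errors, even errors far below the target accuracy (Theorem 2.4).

The algorithms we allow see $A$ only through products and are otherwise unrestricted. Our hard matrices are rank deficient, and we make no claim about matrices of full rank.

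### 1.1 Related work

**Lower bounds.** The bound $\Omega(\kappa\log(1/\varepsilon))$ for deterministic algorithms goes back to Nemirovski and Yudin [13, 15]. Applegate et al. [2] prove it for span-respecting primal–dual methods. Dereziński, Epperly, and Meyer [6] and Shamir [19] prove it for randomized algorithms. For deterministic algorithms, this is the case $N=1$ of our result. Nemirovski [14] shows that parallel queries do not help nonsmooth convex optimization in high dimension, when the geometry is known. Carmon and Hinder [5] bound the cost of unknown scalar parameters in stochastic optimization.

**Choosing a preconditioner.** Qu et al. [18] compute optimal diagonal scalings by semidefinite programming. Jambulapati et al. [10] find a nearly optimal diagonal preconditioner of a positive definite matrix with a number of products that is polylogarithmic in the dimension when the optimal condition number is. Corollary 2.3 rules out a deterministic analogue for (LP). Kunstner et al. [11] search for step sizes by cutting planes. DiPaolo and Gu [7] choose among candidate preconditioners with a Frobenius-norm proxy, and Amsel et al. [1] learn a Frobenius-norm approximation from a family of $N$ matrices with $\tilde O(\sqrt{\log N})$ products.

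**Portfolios and hedging.** The theory of algorithm portfolios [9, 12] treats each run as a black box. Here all variants query the same matrix, so one query may inform all of them. The main task in our proof is to show that this does not help. The variants of [3] share one scaling and differ in scalar parameters. On (LP), the iterates of such variants started at zero lie in the Krylov subspaces of $b$ and $q$, which two columns generate. Hence, on this class, an ensemble of them has a worst-case advantage only if it also varies the scaling.

**Techniques.** We use a resisting oracle in the sense of [13, 15]. Its building blocks imitate the creation operators of free probability [20]. Lemma 4.1 uses Gil's bound on powers of triangular matrices [8], and Lemma 4.3 is a completion result in the spirit of Parrott's theorem [16]. The appendix uses the random embedding argument of Woodworth and Srebro [21].

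**Outline.** Section 2 defines the model and states the results. Section 3 constructs the oracle, Section 4 analyzes it, and Section 5 concludes. Appendix A treats randomized algorithms.

## 2 The complexity of hedging

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_{\mathcal U}$ is the orthogonal projector onto a subspace $\mathcal U$. We write $[n]=\{1,\dots,n\}$.

### 2.1 Batched algorithms

A *scaling of range* $\Delta$ is a pair $(D_\mathrm r,D_\mathrm c)$ of diagonal matrices with diagonal entries in $[1/\Delta,1]$. An *ensemble* is a list of $N$ scalings. A solvable instance of (LP) is *$\kappa$-good* if $\kappa(D_\mathrm rAD_\mathrm c)\le\kappa$ for at least one scaling in the ensemble. An *$\varepsilon$-solution* is a pair $(x,y)$ with

$$\|Ax-b\|\le\varepsilon\|b\|,\qquad\|A^Ty+q\|\le\varepsilon\|q\|.$$

An *algorithm with batch size $B$* knows $b$, $q$, $\kappa$, $\varepsilon$, and the ensemble. In each *round*, it chooses $X\in\mathbf R^{d\times B}$ and $Y\in\mathbf R^{m\times B}$ and receives $AX$ and $A^TY$. All other computation is free.

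### 2.2 Hedging over scalings

Variants with different scalings fit in one batch, because the diagonal factors in $D_\mathrm r(A(D_\mathrm cx))$ act on each column separately.

**Proposition 2.1 (Cost of hedging).** *Let $\Delta\ge2$ and $\varepsilon\in(0,1)$. A deterministic algorithm with batch size $B$ finds an $\varepsilon$-solution of every $\kappa$-good instance in $O(\lceil N/B\rceil\kappa\log\Delta+\kappa\log(1/\varepsilon))$ rounds.*

*Proof.* On a consistent system with condition number $\kappa$, $t$ steps of conjugate gradient on the normal equations multiply the residual norm by at most $2((\kappa-1)/(\kappa+1))^t\le2e^{-2t/\kappa}$ [4, §7.4]. Undoing the row scaling costs a factor of at most $\Delta$. With a good scaling, $t=\lceil\kappa\log(2\Delta)\rceil$ steps therefore divide the unscaled residual norm by at least $\Delta$.

In each stage, run up to $B$ of the remaining variants for $t$ steps on the current residual. If one of them divides its norm by $\Delta$, accept its correction. Otherwise, discard these variants. A good variant is never discarded, so fewer than $\lceil N/B\rceil$ stages fail. At most $\lceil\log(1/\varepsilon)/\log\Delta\rceil$ stages must succeed. The system $A^Ty=-q$ is solved in the same way. ∎

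### 2.3 Main results

Our hard ensembles are grids. Take $m=d$, and split the coordinates into $kQ$ *groups* $g=(i,s)\in[k]\times[Q]$. A *setting* $\omega\in[Q]^k$ selects the $k$ groups $(i,\omega_i)$, and we identify $\omega$ with this set of groups. Let $\Pi_\omega$ be the projector onto their coordinates. The *$(k,Q)$-grid* of range $\Delta$ consists of the $N=Q^k$ scalings

$$D_\mathrm r=D_\mathrm c=D_\omega=\Pi_\omega+\Delta^{-1}(I-\Pi_\omega).$$

Thus parameter $i$ decides which of $Q$ groups takes long steps. If $Q=1$, we take $k=1$, so that $kQ\le N$ always holds. Define

$$\chi=1\quad\text{if }k=1,\qquad\chi=\lceil k\log(2kQ)\rceil\quad\text{if }k\ge2.$$

**Theorem 2.1 (Grid search is nearly optimal).** *Let $N=Q^k$, $\kappa\ge1000\chi$, $0<\varepsilon\le(N\kappa)^{-2}$, and $B\ge1$. There are an integer*

$$T\ge10^{-6}\Big(1+\frac{N}{\chi B}\Big)\kappa\log\frac1\varepsilon$$

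*and a $(k,Q)$-grid of range $\varepsilon^{-16}$ in dimension $d=kQ(Q+1)(8BT+1)$ with the following property. Every deterministic algorithm with batch size $B$ and fewer than $T$ rounds fails to find an $\varepsilon$-solution of some $\kappa$-good instance.*

For $k=1$, this matches Proposition 2.1 up to a constant.

**Theorem 2.2 (Hedging is optimal).** *Let $\kappa\ge1000$, $\Delta\ge(N\kappa)^{32}$, and $0<\varepsilon\le1/\Delta$. In the worst case over dimensions, ensembles of $N$ scalings of range $\Delta$, and $\kappa$-good instances, the optimal number of rounds of a deterministic algorithm with batch size $B$ is*

$$\Theta\big(\lceil N/B\rceil\,\kappa\log\Delta+\kappa\log(1/\varepsilon)\big),$$

*with universal constants.*

Some polynomial lower bound on $\Delta$ is unavoidable. A $\kappa$-good instance has $\kappa(A)\le\Delta^2\kappa$, so ignoring the ensemble costs only a factor $\Delta^2$.

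For $Q=2$, the lower bound is nearly linear in the dimension.

**Corollary 2.3 (Cost of an unknown scaling).** *For infinitely many $d$, the following holds for the consistent $d\times d$ systems that have a scaling of range $d^{48}$ with condition number at most $\log^2d$. Given that scaling, $O(\log^3d)$ products reach accuracy $d^{-3}$. Without it, every deterministic algorithm needs $\Omega(d/\log d)$ products in the worst case.*

For comparison, $d$ products reveal the whole matrix.

An oracle has *precision* $\tau$ if it answers each query vector $u$ with an error of norm at most $\tau\|A\|\|u\|$. The errors may depend on the past queries.

**Theorem 2.4 (Randomized algorithms).** *In the setting of Theorem 2.1, let $p\ge1$ and $\kappa\ge1500(p+33)\chi$. In sufficiently large dimension, there is a $(k,Q)$-grid of range $\varepsilon^{-16}$ with the following property. For every randomized algorithm with batch size $B$ and fewer than $T$ rounds, there are a $\kappa$-good instance and an oracle of precision $\varepsilon^p$ on which it finds an $\varepsilon$-solution with probability less than $2/3$.*

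## 3 A resisting oracle

The oracle answers every query with a symmetric matrix $A_0$ that it builds during the run. This matrix treats all settings alike. After the run, we find a setting that the algorithm has hardly explored. We then change $A_0$ away from the queries so that this setting becomes good.

### 3.1 Constants and coordinates

Under the assumptions of Theorem 2.1, set

$$\gamma=\frac{125}\kappa,\qquad\theta=1-\gamma,\qquad r=\Big\lfloor\frac{\log(1/\varepsilon)}{8\chi\gamma}\Big\rfloor,\qquad\ell=2\chi r,\qquad T=\max\Big\{2\ell,\Big\lfloor\frac{rN}{32B}\Big\rfloor\Big\},$$

$$\Gamma=\frac3{\gamma\sqrt\varepsilon},\qquad\delta=\varepsilon^5,\qquad H=\delta^{-3},\qquad\Delta=\varepsilon^{-16}.$$

Since $8\chi\gamma\le1$, we have $r\ge\kappa\log(1/\varepsilon)/(2000\chi)\ge1$. This gives the bound on $T$ in Theorem 2.1. We also have

$$\theta^\ell-2^{-r}\ge\frac1{\gamma\Gamma},\qquad36\,\Gamma\sqrt N\le\varepsilon^{-1},\qquad6\,\Gamma T\sqrt N\le\varepsilon^{-2},\qquad Q\varepsilon\le10^{-6}.\tag{1}$$

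The first inequality follows from $\theta^\ell\ge(1-2\chi\gamma)^r\ge(3/2)2^{-r}$ and $\theta^\ell\ge e^{-2\gamma\ell}\ge\sqrt\varepsilon$. The others follow from $N\kappa\le\varepsilon^{-1/2}$, $T\le N\kappa\log(1/\varepsilon)$, and $\log(1/\varepsilon)\le\varepsilon^{-1/2}$.

Two distinct groups $(i,s)$ and $(i,s')$ are *rivals*, written $g\sim h$. A setting contains no two rivals, and every group outside it has exactly one rival inside it. We split the coordinate subspace of group $g$ into $Q+1$ coordinate subspaces, called *classes*:

$$V_g=V_g^+\oplus V_g^-\oplus\bigoplus_{h\sim g}Z_{gh}.$$

Every class has the same dimension $d_0$. Let $\Pi^-$ be the projector onto $\bigoplus_gV_g^-$, and let $\Pi^+=I-\Pi^-$. We write $x^\pm=\Pi^\pm x$. Define the diagonal matrices

$$\Theta=\Pi^++\theta\,\Pi^-,\qquad\Lambda_{gh}=\Pi_{Z_{gh}}+\delta\,(\Pi_{V_g}-\Pi_{Z_{gh}}).$$

Finally, fix a unit vector $b_g\in V_g^+$ for each group, and set $q=0$ and $b=k^{-1/2}\sum_gb_g$. Then $\|b\|=\sqrt Q$, and $\|\Pi_\omega b\|=1$ for every setting.

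### 3.2 Copy operators

The oracle receives, one per round, subspaces $\{0\}=\mathcal X_0\subseteq\mathcal X_1\subseteq\dots\subseteq\mathcal X_T$ that are invariant under $\Pi^\pm$. The subspace $\mathcal X_t$ will contain the queries of the first $t$ rounds. We assume that $d_0\ge2\dim\mathcal X_T+1$.

Each class $c$ has a *source map* $\Sigma_c$ and a *copy operator* $J_c$, with the following notation.

| Class $c$ | Source map $\Sigma_c$ | Copy operator $J_c$ |
|---|---|---|
| $V_g^+$ | $\Pi^-$ | $J_g^+$ |
| $V_g^-$ | $\Pi^+$ | $J_g^-$ |
| $Z_{gh}$ | $\Lambda_{hg}$ | $J_{gh}$ |

In round $t$, the oracle defines $J_c$ on the orthogonal complement of $\Sigma_c\mathcal X_{t-1}$ in $\Sigma_c\mathcal X_t$. It maps this space isometrically onto a *fresh* subspace $F_{c,t}$ of the class $c$, orthogonal to $b$, to $\mathcal X_t$, and to $F_{c,1},\dots,F_{c,t-1}$. The assumption on $d_0$ leaves room for this choice. At the end, $J_c$ is set to zero on $(\Sigma_c\mathcal X_T)^\perp$.

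**Lemma 3.1 (Copy operators).** *For every class $c$ and round $t$, the following hold.*

*(a) The range of $J_c$ lies in $c$ and is orthogonal to every $b_g$, and $J_c^TJ_c$ is the projector onto $\Sigma_c\mathcal X_T$.*

*(b) $J_c^T\mathcal X_t\subseteq\Sigma_c\mathcal X_{t-1}$.*

*(c) For $x\in\mathcal X_t$, the vectors $J_c\Sigma_cx$ and $J_c^Tx$ are determined in round $t$.*

*Proof.* Part (a) holds by construction. The spaces $F_{c,t'}$ with $t'\ge t$ are orthogonal to $\mathcal X_t$, which gives (b) and (c). ∎

Set $S_g=J_g^++J_g^-$, and for each setting define

$$S_\omega=k^{-1/2}\sum_{g\in\omega}S_g,\qquad K_\omega=S_\omega^T.$$

Distinct copy operators have orthogonal ranges. Hence

$$K_\omega S_\omega=\Pi_{\mathcal X_T},\qquad K_\omega\Pi_\omega=K_\omega,\qquad S_\omega\Pi^\pm=\Pi^\mp S_\omega,\qquad S_g^T\mathcal X_t\subseteq\mathcal X_{t-1}.\tag{2}$$

In particular, $\|K_\omega\|\le1$, and $S_\omega$ is an isometry on $\mathcal X_T$.

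### 3.3 The matrix

The oracle uses $A_0=M+C$, where

$$M=k^{-1/2}\sum_g\big(S_g\Theta+\Theta S_g^T\big),\qquad C=H\sum_{g\sim h}\big(J_{gh}\Lambda_{hg}+\Lambda_{hg}J_{gh}^T\big),$$

and the second sum is over ordered pairs. By Lemma 3.1(c), the oracle can evaluate $A_0$ on $\mathcal X_t$ in round $t$.

The matrix $M$ gives each setting its own system, which behaves like one with condition number of order $1/\gamma$. The large matrix $C$ couples rivals. It will force every vector that is useful for a setting to be almost supported on that setting.

The matrix $M$ exchanges the ranges of $\Pi^+$ and $\Pi^-$, and $\|M\|\le2\sqrt Q$. The block of $C$ between two groups has norm at most $2H$ if they are rivals, and is zero otherwise. Therefore

$$\|A_0\|\le2QH,\qquad\Pi_\omega C\Pi_\omega=0,\qquad\|D_\omega A_0D_\omega\|\le\|\Pi_\omega M\Pi_\omega\|+3\|A_0\|/\Delta\le3.\tag{3}$$

The last step uses $\Pi_\omega M\Pi_\omega=S_\omega\Theta\Pi_\omega+\Pi_\omega\Theta K_\omega$ and $\|A_0\|/\Delta\le2Q\varepsilon$.

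## 4 Analysis of the oracle

**Definition 4.1.** Let $\mathcal Y\subseteq\mathcal X_T$ be a subspace that is invariant under $\Pi^\pm$. A setting $\omega$ is *unexplored on* $\mathcal Y$ if $\|K_\omega^{2\ell}x\|\le2^{-r}\|x\|$ for all $x\in\mathcal Y$.

Informally, $K_\omega$ undoes one step of variant $\omega$. The setting is unexplored if no vector of $\mathcal Y$ is $2\ell$ steps into the run of that variant.

### 4.1 Most settings remain unexplored

Two settings may share all their groups but one, so one step can serve many of them. After $\chi$ steps, however, their runs are nearly orthogonal.

**Lemma 4.1 (Unexplored settings).** *Let $\{0\}=\mathcal Y_0\subseteq\dots\subseteq\mathcal Y_T\subseteq\mathcal X_T$ be subspaces invariant under $\Pi^\pm$. Suppose that $\dim\mathcal Y_T\le4BT$ and that $S_g^T\mathcal Y_t\subseteq\mathcal Y_{t-1}$ for all $g$ and $t$. Then at least $3N/4$ settings are unexplored on $\mathcal Y_T$.*

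*Proof.* If $T=2\ell$, then $K_\omega^{2\ell}$ vanishes on $\mathcal Y_T$ for every $\omega$. We may therefore assume that $32BT/N\le r$.

*Step 1: a Bessel inequality.* We claim that

$$\sum_\omega\|K_\omega^\chi x\|^2\le2\|x\|^2\quad\text{for all }x.\tag{4}$$

For a word $w=(g_1,\dots,g_\chi)$ of groups, let $x_w=S_{g_1}^T\cdots S_{g_\chi}^Tx$. The $S_g$ are contractions with orthogonal ranges, so $\sum_g\|S_g^Tx\|^2\le\|x\|^2$. Iterating gives $\sum_w\|x_w\|^2\le\|x\|^2$.

We have $K_\omega^\chi x=\sum_w\Phi_{\omega w}x_w$, where $\Phi_{\omega w}=k^{-\chi/2}$ if all letters of $w$ lie in $\omega$, and $\Phi_{\omega w}=0$ otherwise. If two settings differ in $j$ parameters, the corresponding entry of $\Phi\Phi^T$ is $(1-j/k)^\chi$. For $k=1$, this gives $\Phi\Phi^T=I$. For $k\ge2$, every row sum is

$$\sum_{j=0}^k\binom kj(Q-1)^j(1-j/k)^\chi\le\big(1+Qe^{-\chi/k}\big)^k\le\Big(1+\frac1{2k}\Big)^k<2.$$

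Hence $\|\Phi\|^2\le2$, which proves (4).

*Step 2: powers of a triangular matrix.* Summing (4) over an orthonormal basis of $\mathcal Y_T$ gives $\sum_\omega\|K_\omega^\chi\Pi_{\mathcal Y_T}\|_F^2\le8BT$. For at least $3N/4$ settings, the matrix $G=K_\omega^\chi$ therefore satisfies $\|G\Pi_{\mathcal Y_T}\|_F^2\le32BT/N\le r$.

Fix such a setting. Let $P_t=\Pi_{\mathcal Y_t}-\Pi_{\mathcal Y_{t-1}}$ and $\lambda_t=\|GP_t\|_F^2$, so that $\sum_t\lambda_t\le r$. Since $G\mathcal Y_t\subseteq\mathcal Y_{t-1}$,

$$\|G^n\Pi_{\mathcal Y_t}\|^2\le\sum_{t'\le t}\|G^nP_{t'}\|^2\le\sum_{t'\le t}\lambda_{t'}\|G^{n-1}\Pi_{\mathcal Y_{t'-1}}\|^2.$$

By induction on $n$,

$$\|G^n\Pi_{\mathcal Y_T}\|^2\le\sum_{t_1<\dots<t_n}\lambda_{t_1}\cdots\lambda_{t_n}\le\frac{r^n}{n!}\le\Big(\frac{er}n\Big)^n.$$

For $n=4r$, the right-hand side is at most $4^{-r}$, and $G^n=K_\omega^{2\ell}$. ∎

### 4.2 Residual bounds

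The next lemma shows that the algorithm has not solved the system. It also gives a bilinear inequality, which says that the algorithm has no evidence against an unexplored setting.

**Lemma 4.2 (Residual bounds).** *Let $\omega$ be unexplored on $\mathcal Y$. For all $x,y\in\mathcal Y$ and $\beta\in\mathbf R$,*

$$\|A_0x-b\|\ge\max\{6\varepsilon\|b\|,\ \varepsilon\|x\|\},\tag{5}$$

$$|y^T(A_0x-\beta b)|\le\frac5\gamma\,\|\Pi_\omega A_0y\|\,\|\Pi_\omega(A_0x-\beta b)\|.\tag{6}$$

*Proof.* Write $S=S_\omega$, $K=K_\omega$, $z=A_0x-\beta b$, and $\zeta=\|\Pi_\omega z\|$. The proof has three steps.

*Step 1: the coupling between rivals.* For a group $h\notin\omega$, let $g$ denote its rival in $\omega$, and set $u_h=\Lambda_{hg}x$. With $a=\sum_{h\notin\omega}\|u_h\|$,

$$\sum_{h\notin\omega}\|\Pi_{V_h}x\|\le a/\delta.\tag{7}$$

The range of $J_{hg}$ lies in $Z_{hg}$, so $J_{hg}^T\Lambda_{hg}=J_{hg}^T$. Hence

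$$\Pi_\omega Cx=H\sum_{h\notin\omega}\big(J_{gh}+\Lambda_{gh}J_{hg}^T\big)u_h=w+e,$$

where

$$w=H\sum_{h\notin\omega}w_h,\qquad w_h=\big(J_{gh}+\Pi_{Z_{gh}}J_{hg}^T\big)u_h\in Z_{gh},\qquad\|e\|\le H\delta a.$$

By Lemma 3.1(a), $J_{gh}^Tw_h=(I+J_{gh}^TJ_{hg}^T)u_h$. By Lemma 3.1(b), the contraction $J_{gh}^TJ_{hg}^T$ maps $\Lambda_{hg}\mathcal X_t$ into $\Lambda_{hg}\mathcal X_{t-1}$. Its $T$th power therefore vanishes on $\Lambda_{hg}\mathcal X_T$, and the Neumann series gives $\|u_h\|\le T\|w_h\|$. The vectors $w_h$ are orthogonal and there are at most $N$ of them, so

$$Ha\le T\sqrt N\,\|w\|.\tag{8}$$

*Step 2: the system of the setting.* Let $v=w-\beta\Pi_\omega b$. Then $\|v\|^2=\|w\|^2+\beta^2$, $v^-=0$, and $Kv=0$. By the definition of $M$,

$$\Pi_\omega z=S\Theta x+\Pi_\omega\Theta Kx+v+e',\qquad e'=e+k^{-1/2}\Pi_\omega\Theta\sum_{h\notin\omega}S_h^Tx.$$

By (7) and (8), $\|e'\|\le2H\delta a\le2\delta T\sqrt N\|v\|$. Set $\bar\zeta=\zeta+\|e'\|$. Applying $\Pi^-$ and $\Pi^+$ and using (2), we obtain

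$$\|Sx^++\theta\,\Pi_\omega Kx^+\|\le\bar\zeta,\qquad\|\theta Sx^-+\Pi_\omega Kx^-+v\|\le\bar\zeta.\tag{9}$$

Since $\|Sx^+\|=\|x^+\|$, the first inequality gives $\|x^+\|\le\bar\zeta/\gamma$.

Applying $K$ to the vector in the second inequality gives $\|(\theta I+K^2)x^-\|\le\bar\zeta$. Now use the identity

$$\big(\theta^\ell I-(-K^2)^\ell\big)x^-=\sum_{j=0}^{\ell-1}\theta^{\ell-1-j}(-K^2)^j(\theta I+K^2)x^-.$$

As $\omega$ is unexplored, it yields $(\theta^\ell-2^{-r})\|x^-\|\le\bar\zeta/\gamma$. By (1), $\|x^-\|\le\Gamma\bar\zeta$, and then (9) gives $\|v\|\le3\Gamma\bar\zeta$.

It follows that $\|e'\|\le6\delta\Gamma T\sqrt N\,\bar\zeta\le\varepsilon^3\bar\zeta$, so $\bar\zeta\le2\zeta$. By (8) and (1), $Ha\le\varepsilon^{-2}\zeta$. In summary,

$$\|x^+\|\le\frac{2\zeta}\gamma,\quad\|x^-\|\le2\Gamma\zeta,\quad|\beta|\le6\Gamma\zeta,\quad\|e\|\le\varepsilon^3\zeta,\quad\|(I-\Pi_\omega)x\|\le\varepsilon^8\zeta.\tag{10}$$

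For $\beta=1$, the first three bounds and (1) give (5).

*Step 3: the bilinear inequality.* The bounds (10) also hold for $y$, with $\beta=0$ and with $\zeta'=\|\Pi_\omega A_0y\|$ in place of $\zeta$. Split $x$ into

$$x_1=\Pi_\omega x^+,\qquad x_2=\Pi_\omega x^-,\qquad x_3=(I-\Pi_\omega)x,$$

and split $y$ in the same way. We have $y_1^TA_0x_1=y_2^TA_0x_2=0$, because $M$ exchanges signs and $\Pi_\omega C\Pi_\omega=0$. Also, $y_2^Tb=0$. Therefore

$$y^Tz=y_1^Tz+x_1^TA_0y+y_2^TA_0x_3+x_2^TA_0y_3+y_3^TA_0x_3-\beta\,y_3^Tb.$$

By (10), each of the first two terms is at most $(2/\gamma)\zeta\zeta'$ in absolute value. For the third, $y_2^TCx_3=y_2^T(w+e)=y_2^Te$, so

$$|y_2^TA_0x_3|\le2\Gamma\big(\varepsilon^3+2\sqrt Q\,\varepsilon^8\big)\zeta\zeta'\le\varepsilon\zeta\zeta'.$$

The fourth term has the same bound. The fifth is at most $2QH\varepsilon^{16}\zeta\zeta'=2Q\varepsilon\zeta\zeta'$, and the sixth is at most $6\Gamma\sqrt Q\,\varepsilon^8\zeta\zeta'\le\varepsilon\zeta\zeta'$. The last four terms thus add up to at most $\zeta\zeta'$, which proves (6). ∎

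### 4.3 Completion to a good instance

A bilinear inequality such as (6) is enough to extend the answers to a well-conditioned matrix. We write this matrix as the product of an injective and a surjective map.

**Lemma 4.3 (Completion).** *Let $\bar A\in\mathbf R^{d\times d}$ with $\|\bar A\|\le1$, let $\bar b\in\mathbf R^d$ be nonzero, and let $\mathcal U$ be a subspace with $d\ge4\dim\mathcal U+2$. Set $\mathcal Z=\bar A\mathcal U+\operatorname{span}\{\bar b\}$. Suppose that, for some $\mu\ge0$,*

$$|y^Tz|\le\mu\|\bar A^Ty\|\|z\|\quad\text{for all }y\in\mathcal U,\ z\in\mathcal Z.$$

*Then there is $\hat A\in\mathbf R^{d\times d}$ with $\|\hat A\|\le3$ and $\kappa(\hat A)\le8(\mu+2)$ whose range contains $\bar b$, and such that $\hat Au=\bar Au$ and $\hat A^Tu=\bar A^Tu$ for all $u\in\mathcal U$.*

*Proof.* Let $\mathcal S=\bar A^T\mathcal U$. For $z\in\mathcal Z$, the map $\bar A^Ty\mapsto y^Tz$ is a well-defined linear functional on $\mathcal S$ of norm at most $\mu\|z\|$. Let $\Psi z\in\mathcal S$ represent it. Then $\Psi$ is linear, and

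$$\|\Psi\|\le\mu,\qquad\Pi_{\mathcal U}\bar A\Psi z=\Pi_{\mathcal U}z\quad(z\in\mathcal Z),\qquad\Psi\bar Au=\Pi_{\mathcal S}u\quad(u\in\mathcal U).$$

Let $\mathcal W=\mathcal S\times\mathcal Z$ and $\mathcal G=\{(\Psi z,z)\mid z\in\mathcal Z\}\subseteq\mathcal W$. By the assumption on $d$, there are two isometries:

- $E:\mathcal Z\to\mathbf R^d$, with range orthogonal to $\mathcal U+\mathcal S+\bar A^T\mathcal Z$;
- $E':\mathcal W\to\mathbf R^d$, with range orthogonal to $\mathcal U+\mathcal Z$.

Define $R:\mathbf R^d\to\mathcal W$ and $L_0,L:\mathcal W\to\mathbf R^d$ by

$$Rx=\big(\Pi_{\mathcal S}x,\ \Pi_{\mathcal Z}\bar Ax+E^Tx\big),\qquad L_0(s,z)=\Pi_{\mathcal U}\bar As+(I-\Pi_{\mathcal U})z,\qquad L=L_0+E'\Pi_{\mathcal G^\perp},$$

and set $\hat A=LR$.

*Conditioning.* We have $\|R\|\le2$. The pair $(s,z)$ has the preimage $s+E(z-\Pi_{\mathcal Z}\bar As)$, of norm at most $2\|(s,z)\|$. Thus $R$ is surjective, with singular values in $[1/2,2]$.

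Next, $\|L_0\|\le1$ and $L_0(\Psi z,z)=z$. Write $w\in\mathcal W$ as $w_1+w_2$, with $w_1\in\mathcal G$ and $w_2\in\mathcal G^\perp$. Then $\|Lw\|^2=\|L_0w\|^2+\|w_2\|^2\le2\|w\|^2$. Moreover,

$$\|w_1\|\le(\mu+1)\|L_0w_1\|\le(\mu+1)\big(\|L_0w\|+\|w_2\|\big),$$

so $\|w\|\le\sqrt2(\mu+2)\|Lw\|$. Hence $L$ is injective. The nonzero singular values of $LR$ therefore lie between $1/(2\sqrt2(\mu+2))$ and $2\sqrt2$.

*Consistency.* The range of $\hat A$ is that of $L$, and it contains $\bar b=L(\Psi\bar b,\bar b)$. For $u\in\mathcal U$, we have $Ru=(\Psi\bar Au,\bar Au)\in\mathcal G$, so $\hat Au=\bar Au$. Finally, $u^T\hat Ax=u^T\bar A\Pi_{\mathcal S}x=u^T\bar Ax$ for every $x$. ∎

**Proposition 4.1 (Unexplored settings can be good).** *Let $\omega$ be unexplored on $\mathcal Y$. There is a matrix $A$ whose range contains $b$, such that $\kappa(D_\omega AD_\omega)\le\kappa$, $\|A\|\le9\varepsilon^{-32}$, and $Ay=A^Ty=A_0y$ for all $y\in\mathcal Y$.*

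*Proof.* Apply Lemma 4.3 to $\bar A=D_\omega A_0D_\omega/3$, $\bar b=D_\omega b$, and $\mathcal U=D_\omega^{-1}\mathcal Y$. The dimension condition holds because $d\ge2d_0$, and $\|\bar A\|\le1$ by (3). Since $\|\Pi_\omega z\|\le\|D_\omega z\|$ for all $z$, inequality (6) gives the hypothesis with $\mu=15/\gamma$. Then $8(\mu+2)\le125/\gamma=\kappa$, and $A=3D_\omega^{-1}\hat AD_\omega^{-1}$ has the stated properties. ∎

### 4.4 Proofs of the main results

*Proof of Theorem 2.1.* We may assume that the algorithm uses $T-1$ rounds, and we treat its primal output $x$ as a query of round $T$. Let $\mathcal X_t$ be the span of the vectors $u^+$ and $u^-$ over all query vectors $u$ of the first $t$ rounds. Then $\dim\mathcal X_T\le4BT$, so we can take $d_0=8BT+1$. Answer every query $u$, to $A$ or to $A^T$, with $A_0u$.

By (2) and Lemma 4.1, some setting is unexplored on $\mathcal X_T$. Proposition 4.1 gives a $\kappa$-good instance that agrees with all the answers. On this instance, the algorithm makes the same queries and returns the same $x$. By (5),

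$$\|Ax-b\|=\|A_0x-b\|\ge6\varepsilon\|b\|.\qquad∎$$

*Proof of Theorem 2.2.* The upper bound is Proposition 2.1. For the first term of the lower bound, apply Theorem 2.1 with $k=1$, $Q=N$, and accuracy $\Delta^{-1/16}\ge\varepsilon$. For the second, apply it with $k=Q=1$ and accuracy $\varepsilon$. The only scaling is then the identity, which we list $N$ times. ∎

*Proof of Corollary 2.3.* The upper bound is Proposition 2.1 with $N=1$. For the lower bound, apply Theorem 2.1 with $Q=2$, $B=1$, $\kappa=1000\chi$, and $\varepsilon=(2^k\kappa)^{-2}$. Then $r=\Theta(k)$, $T=\Theta(k2^k)$, and $d=6k(8T+1)$, so $T=\Theta(d/\log d)$. For large $k$, we have $\kappa\le\log^2d$, $\varepsilon\ge d^{-3}$, and $\varepsilon^{-16}\le d^{48}$. ∎

## 5 Conclusion

We determined the deterministic complexity of solving an equality-constrained LP as fast as the best of $N$ diagonal scalings. Hedging attains it. In the worst case, no tuning rule based on matrix–vector products can replace the ensemble, and a batch gives a linear speedup until it holds every variant. With $k$ step-size parameters, an exponential search is unavoidable. For solver design, this suggests varying the scaling across the columns of the batch.

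The bounds are worst-case statements with large constants, and they do not cover rules that read the entries of $A$. We have not proved the randomized bound for exact products, and we do not know whether the factor $\chi$ in Theorem 2.1 is needed.

## Appendix A: Randomized algorithms

This appendix proves Theorem 2.4. The instances can no longer depend on the queries, so we build them in advance and hide them by a random embedding. The assumption on $\kappa$ gives $2^{-r}\le2\varepsilon^{p+33}$, and hence

$$10\,\varepsilon^{-32}2^{-r}\le\varepsilon^p/2.\tag{11}$$

*Step 1: fixed instances.* Run the construction of Section 3 on the subspaces

$$\mathcal X_1=\operatorname{span}\{b_g\},\qquad\mathcal X_{t+1}=\mathcal X_t+\sum_cF_{c,t}.$$

Their dimensions are bounded independently of $d_0$, so we can take $d_0$ large enough. Now $J_c\Sigma_c\mathcal X_t\subseteq\mathcal X_{t+1}$ for every class $c$.

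Each setting $\omega$ is unexplored on $\mathcal Y^\omega=\{x\in\mathcal X_T\mid K_\omega^{2\ell}x=0\}$, which is invariant under $\Pi^\pm$ by (2). Let $A^\omega$ be the matrix that Proposition 4.1 gives for this subspace. It has norm at least $1$, since $\Pi_\omega\Pi^-A^\omega b_g=S_\omega b_g$.

For $x\in\mathcal X_T$, we have $K_\omega^{2\ell}x\in\mathcal X_{T-2\ell}$. By (2), the vector $x-S_\omega^{2\ell}K_\omega^{2\ell}x$ lies in $\mathcal Y^\omega$. Hence

$$\|(A^\omega-A_0)x\|\le10\,\varepsilon^{-32}\|K_\omega^{2\ell}x\|,\tag{12}$$

and the same holds for $(A^\omega)^T$.

*Step 2: random embedding.* Enlarge every class to dimension $d_1>d_0$. Let $W$ map each class into its enlargement by an independent, uniformly random isometry. Draw $\omega$ uniformly and independently. The instance has the matrix $WA^\omega W^T$ and the right-hand side $Wb$. It is $\kappa$-good for the enlarged grid, because the scalings are constant on each class.

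*Step 3: a simulation that does not use $\omega$.* Start with $\mathcal K_0=\mathcal X_1$ and $\mathcal Y_0=\{0\}$. In round $t$, answer a query $u$ with $WA_0x$, where $x=\Pi_{\mathcal K_{t-1}}W^Tu$. Let $\mathcal Y_t$ be the span of $\mathcal Y_{t-1}$ and the vectors $x^\pm$ of this round, and set

$$\mathcal K_t=\mathcal K_0+\sum_cJ_c\Sigma_c\mathcal Y_t.$$

As before, the output counts as a query of round $T$.

Each $\mathcal K_t$ is a sum of subspaces of the classes, so it is invariant under $\Pi^\pm$ and under every $\Lambda_{gh}$. By induction, $\mathcal Y_t\subseteq\mathcal K_{t-1}\subseteq\mathcal X_t$. Lemma 3.1(a) then gives $J_c^T\mathcal Y_t\subseteq\Sigma_c\mathcal Y_{t-1}$. This has two consequences.

First, the subspaces $\mathcal Y_t$ satisfy the assumptions of Lemma 4.1, and they are independent of $\omega$. Hence $\omega$ is unexplored on $\mathcal Y_T$ with probability at least $3/4$.

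Second, $A_0\mathcal Y_t\subseteq\mathcal K_t$. The queries of round $t$ and the subspace $\mathcal K_t$ are thus determined by the algorithm's coins and by $W$ on $\mathcal K_{t-1}$. Conditionally on these, $W$ is still a uniformly random isometry from $\mathcal K_{t-1}^\perp$ into $(W\mathcal K_{t-1})^\perp$ within each class. For a query $u$, the remainder $\xi=W^Tu-x$ therefore has a conditional law that is symmetric about zero, and

$$\mathbf E\|\xi\|^2\le\frac{d_0}{d_1-d_0}\|u\|^2.$$

For large $d_1$, Markov's inequality shows that, with probability at least $0.99$, every query satisfies $9\varepsilon^{-32}\|\xi\|\le\varepsilon^p\|u\|/2$.

*Step 4: the oracle.* For the instance indexed by $(\omega,W)$, the oracle returns the simulated answers as long as they have precision $\varepsilon^p$, and exact products afterward. If $\omega$ is unexplored on $\mathcal Y_T$ and all remainders satisfy the bound above, then (11) and (12) show that it returns the simulated answers throughout.

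*Step 5: the output.* Suppose that $\omega$ is unexplored on $\mathcal Y_T$. Let $u$ be the output of the simulation, and write $W^Tu=x+\xi$ as above. By (5), (11), and (12),

$$\|A^\omega x-b\|\ge\|A_0x-b\|-\frac\varepsilon2\|x\|\ge\frac12\|A_0x-b\|\ge3\varepsilon\|b\|.$$

By convexity, $x+\xi$ and $x-\xi$ cannot both have residual at most $\varepsilon\|b\|$. By the symmetry of $\xi$, the output succeeds with conditional probability at most $1/2$.

The overall success probability is therefore at most $1/4+(3/4)(1/2)+0.01<2/3$. The same bound holds for some fixed $(\omega,W)$. ∎

## References

1. N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
2. D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 2023.
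3. L. M. Baicev, J. Park, I. McInerney, and B. Stellato. GPU-accelerated algorithm hedging for linear and quadratic programming. arXiv:2611.41845, 2026.
4. Å. Björck. *Numerical Methods for Least Squares Problems*. SIAM, 1996.
5. Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.
6. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
7. C. DiPaolo and W. Gu. A randomized algorithm for preconditioner selection. arXiv:1908.00633, 2019.
8. M. I. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.
9. B. A. Huberman, R. M. Lukose, and T. Hogg. An economics approach to hard computational problems. *Science*, 275, 1997.
10. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.
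11. F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
12. M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.
13. A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.
14. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.
15. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30, 1978.
17. T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*, 2011.
18. Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. *Operations Research*, 73, 2025.
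19. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
20. D. Voiculescu, K. Dykema, and A. Nica. *Free Random Variables*. American Mathematical Society, 1992.
21. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
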